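\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}_N}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\title{\Large A Short Proof of Efficient Estimation\\ in General Treatment Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ai, Linton, Motegi and Zhang showed that minimizing a convex loss under maximum entropy weights gives an asymptotically normal and efficient estimator of the causal effect of a discrete, continuous or mixed treatment. This paper gives a short, self-contained proof of their theorem, covering nonsmooth losses and nonlinear effect functions. We first show, by a single four-term identity, that the error of a weighted sample mean is bounded by the $L^2$ norm of the function being averaged. We then integrate a subgradient inequality over a small ball around the estimator, which yields the root-$N$ rate and the influence function together. No stochastic equicontinuity, entropy bound or $U$-statistic theory is needed. Several of the original conditions turn out to be unnecessary, including the approximate first order condition and the smoothness of the outcome regression.
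\end{abstract}

\section{Introduction}

Weighting is a standard way to estimate causal effects when treatment assignment is unconfounded. For a binary treatment, \citet{hahn} derives the efficiency bound of the average effect, and \citet{hir} attain it by weighting with an estimated propensity score. \citet{firpo} and \citet{cattaneo} obtain such results for quantile effects and multi-valued treatments. Weights can also be chosen to balance the covariates directly, as in \citet{ds} and \citet{hain}. \citet{cyz} show that this is efficient when the number of balanced moments grows with the sample.

\citet{almz18,almz21}, hereafter ALMZ, extend the balancing approach to an arbitrary scalar treatment and a general convex loss. Their main result, Theorem 5.17, states that the resulting estimator is asymptotically normal and attains the efficiency bound.\footnote{Numbering and comparisons refer to the August 2018 version and its supplement. We have not examined the supplement to the journal version.} The proof is long. It introduces a population version of the estimated weights and bounds two approximation errors in three norms each. It then splits the weighted score into seven terms, several of which are split again. Nonsmooth losses are handled by the stochastic equicontinuity theorems of \citet{andrews}. That step needs further argument, because every summand of the process concerned contains weights estimated from the whole sample.

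We know of no proof of this theorem other than that of its authors. The closest arguments concern other estimators. For a mean under a binary treatment or missing data, \citet{wz} analyze balancing weights using bracketing entropy and an approximation rate for the outcome regression. \citet{hd} give a projection argument for least squares imputation, whose implied weights have a closed form. \citet{si} study linear estimands with continuous treatments. \citet{wu} and \citet{zlz} construct different, debiased estimators for the model of ALMZ.

The purpose of this paper is to prove the theorem of ALMZ in two short steps. The first shows that the weighted sample mean of \emph{any} square integrable function $f$ has error at most $C\|f\|/\sqrt N$ in mean, on an event that does not depend on $f$. The second applies this bound to the score at each fixed parameter value. Convexity of the loss ties the estimator to the score at every nearby point, so it suffices to control an \emph{integral} of the score errors. A supremum never has to be bounded, and Tonelli's theorem takes the place of empirical process theory.

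Both steps build on known ideas. The first is a quantitative form of the equivalence between calibration and regression estimators due to \citet{ds}. It uses the weighted projection that also appears in ALMZ, and the Gram matrix bound of \citet{newey}. The second follows \citet{pollard}, \citet{niemiro} and \citet{hp} in using convexity instead of equicontinuity; see also \citet{brunel}. Their results require a criterion that is convex in the parameter, which can fail here when the effect function is nonlinear. We use only the weak convexity of a convex function of a smooth map \citep[e.g.,][]{dd}, together with the device of \citet{minty} of testing a solution against neighboring points. Our contribution is to combine the uniform bound with the averaging argument.

Section \ref{sec:frame} describes the model and Section \ref{sec:bound} derives its efficiency bound. Section \ref{sec:est} defines the estimator. Section \ref{sec:large} states the main results and compares our conditions with those of ALMZ, and Section \ref{sec:concl} concludes. The Appendix contains complete proofs, none of which relies on a result of ALMZ.

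\section{Basic framework and notation}\label{sec:frame}

We observe $N$ independent copies of $Z=(Y,T,X)$. Here $T\in\mathcal T\subset\R$ is the treatment, $X$ is a vector of covariates, and $Y=Y^*(T)$ is the realized potential outcome. Write $P$ for the law of $Z$, $P_N$ for the empirical measure, $\mu f=\int f\,d\mu$, and $\G=\sqrt N(P_N-P)$. The Euclidean and operator norms are both written $|\cdot|$. Constants $C$ may change from line to line, but do not depend on $N$ or on the function $f$ under discussion.

Let $L:\R\to\R$ be a convex loss. At a kink, $L'$ denotes a fixed subgradient, as in $L'(v)=\tau-\one\{v\le0\}$ for the check function. Given an effect function $g(t;\beta)$, the parameter of interest is
\begin{equation}\label{eq:target}
\beta_0=\arg\min_{\beta\in\Theta}\int\E\big[L(Y^*(t)-g(t;\beta))\big]\,dF_T(t),\qquad\Theta\subset\R^p .
\end{equation}
With $m(t;\beta)=\nabla_\beta g(t;\beta)$, define the loss and the score
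\[
\ell_\beta=L(Y-g(T;\beta)),\qquad s_\beta=L'(Y-g(T;\beta))\,m(T;\beta).
\]

\begin{assumption}\label{as:unconf}
$Y^*(t)\perp T\mid X$ for every $t\in\mathcal T$.
\end{assumption}

\begin{assumption}\label{as:overlap}
The stabilized weight $\pi_0=dF_T/dF_{T|X}$ satisfies $0<\eta_1\le\pi_0\le\eta_2<\infty$.
\end{assumption}

Define the probability measure $Q$ by $Qf=P[\pi_0f]$, and put $\|f\|=(Q|f|^2)^{1/2}$. This norm is equivalent to that of $L^2(P)$. Under $Q$, the variables $T$ and $X$ are independent with their original marginals, and the law of $Y$ given $(T,X)$ is unchanged. Assumption \ref{as:unconf} gives $\E[\ell_\beta|T=t,X=x]=\E[L(Y^*(t)-g(t;\beta))|X=x]$. Integrating against $F_X$ and $F_T$ shows that the criterion in \eqref{eq:target} equals $Q\ell_\beta$.

\begin{assumption}\label{as:ident}
$\Theta$ is compact, the minimizer $\beta_0$ is unique and interior, and $\E\sup_{\Theta}|\ell_\beta|<\infty$.
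\end{assumption}

\begin{assumption}\label{as:smooth}
Each $g(t;\cdot)$ is twice continuously differentiable. For some closed ball $B\subset\Theta$ centered at $\beta_0$:
\begin{enumerate}
\item there is an integrable $W=W(Z)$ with $|L'(Y-g(T;\beta))|\,|\nabla^2_\beta g(T;\beta')|\le W$ for all $\beta,\beta'\in B$;
\item $\beta\mapsto s_\beta$ is a continuous map from $B$ into $L^2(P)$;
\item $S(\beta):=Qs_\beta$ is differentiable at $\beta_0$, and $H_0:=-\nabla_\beta S(\beta_0)$ is nonsingular.
\end{enumerate}
\end{assumption}

Convexity of $L$ is used through the following inequality, which serves as a first order condition for both population and sample criteria.

\begin{lemma}\label{lem:convex}
Suppose Assumption \ref{as:smooth} holds. Let $\mu$ be a positive measure under which $\ell_\beta$, $s_\beta$ and $W$ are integrable, and let $\beta^*$ minimize $\mu\ell_\beta$ over $B$. Then
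\begin{equation}\label{eq:minty}
(\beta-\beta^*)^\top\mu s_\beta\le(\mu W)\,|\beta-\beta^*|^2\qquad\text{for all }\beta\in B .
\end{equation}
If $\beta^*$ is interior to $B$ and $\mu s_\beta$ is continuous at $\beta^*$, then $\mu s_{\beta^*}=0$.
\end{lemma}

The proof is in Appendix \ref{app:convex}. Taking $\mu=Q$ gives $S(\beta_0)=0$.

\section{Efficiency bound}\label{sec:bound}

Define an operator on $L^2(P)$ by
\[
\A f=f-\E[f|T,X]+\E[f|T]+\E[f|X].
\]
It is bounded and self-adjoint, being a linear combination of orthogonal projections. Put
\[
\psi=\A(\pi_0s_{\beta_0}),\qquad S_{\rm eff}=H_0^{-1}\psi,\qquad V_{\rm eff}=P[S_{\rm eff}S_{\rm eff}^\top].
\]
By iterated expectations, these are the quantities in Theorem 3.1 of ALMZ. Note that $P\psi=2S(\beta_0)=0$.

Unconfoundedness does not restrict the law of $Z$. We may therefore compute the bound, in the sense of \citet{bkrw}, along the submodels $dP_\tau=(1+\tau k)\,dP$, where $k$ is bounded and $Pk=0$. Such scores $k$ are dense among the mean zero elements of $L^2(P)$.

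\begin{theorem}\label{thm:bound}
Suppose Assumptions \ref{as:unconf}--\ref{as:smooth} hold, and let $\beta_\tau$ be a value of the parameter under $P_\tau$. Then $\beta_\tau=\beta_0+\tau P[S_{\rm eff}\,k]+o(\tau)$. Hence $S_{\rm eff}$ is the efficient influence function and $V_{\rm eff}$ is the efficiency bound.
\end{theorem}

Appendix \ref{app:bound} gives the proof.

\section{Efficient estimation}\label{sec:est}

Let $u(T)\in\R^{K_1}$ and $v(X)\in\R^{K_2}$ be sieve bases whose dimensions depend on $N$. Put
\[
K=K_1K_2,\qquad w=u\otimes v,\qquad\bar w=P_Nu\otimes P_Nv .
\]
The true weights satisfy $P[\pi_0w]=Pu\otimes Pv$. ALMZ choose the weights $\pi_i$ that maximize $-\sum_i\pi_i\log\pi_i$ subject to the sample analogue of this equation. In dual form,
\begin{equation}\label{eq:dual}
\hat\pi=\exp(-1-\hat\lambda^\top w),\qquad
\hat\lambda=\arg\min_{\lambda\in\R^K}\big\{P_N[\exp(-1-\lambda^\top w)]+\lambda^\top\bar w\big\}.
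\end{equation}
The first order condition of \eqref{eq:dual} is the balance equation
\begin{equation}\label{eq:balance}
P_N[\hat\pi w]=\bar w .
\end{equation}
The estimator of the causal effect is any measurable choice of
\begin{equation}\label{eq:est}
\hat\beta\in\arg\min_{\beta\in\Theta}P_N[\hat\pi\ell_\beta].
\end{equation}
We show below that $\hat\lambda$ exists and is unique with probability tending to one. Otherwise $\hat\pi$ and $\hat\beta$ may be defined arbitrarily.

\section{Large sample properties}\label{sec:large}

For a scalar function $f\in L^2(P)$, define the weighted sampling error and the sieve approximation error
\[
\nu_N(f)=\sqrt N\big(P_N[\hat\pi f]-Qf\big),\qquad
d_K(f)=\min_{c\in\R^K}\big\|\E[f|T,X]-c^\top w\big\| .
\]
For vector functions, $\nu_N$ acts on each coordinate.

\begin{assumption}\label{as:basis}
The smallest eigenvalues of $P[uu^\top]$ and $P[vv^\top]$ are bounded away from zero. Moreover, $\sup|w|\le\zeta$ for constants $\zeta=\zeta(K)$ with $\zeta K/\sqrt N\to0$.
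\end{assumption}

\begin{assumption}\label{as:approx}
(i) There are $\lambda_K\in\R^K$ with $a_N:=\sup|\log\pi_0+1+\lambda_K^\top w|=o(N^{-1/2})$. (ii) $d_K(f)\to0$ for each coordinate $f$ of $s_{\beta_0}$.
\end{assumption}

The next lemma contains everything we need about the weights.

\begin{lemma}\label{lem:weights}
Suppose Assumptions \ref{as:overlap}, \ref{as:basis} and \ref{as:approx}(i) hold. There are numbers $\gamma_N\to0$ and events $\Omega_N$ of probability tending to one with the following properties for all large $N$. On $\Omega_N$, the minimizer $\hat\lambda$ exists and is unique, and $\sup|\hat\pi/\pi_0-1|\le\gamma_N$. For every $f\in L^2(P)$,
\begin{equation}\label{eq:key}
\E\Big[\one_{\Omega_N}\big|\nu_N(f)-\G\A(\pi_0f)\big|\Big]\le\gamma_N\|f\|+C\,d_K(f),
\end{equation}
and in particular
\begin{equation}\label{eq:unif}
\E\big[\one_{\Omega_N}|\nu_N(f)|\big]\le C\|f\| .
\end{equation}
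\end{lemma}

The lemma is proved in Appendix \ref{app:weights}. We use \eqref{eq:key} for the score at $\beta_0$, and \eqref{eq:unif} for the differences $s_\beta-s_{\beta_0}$.

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{as:unconf}--\ref{as:smooth}, \ref{as:basis} and \ref{as:approx} hold. Then
\[
\sqrt N(\hat\beta-\beta_0)=\G S_{\rm eff}+o_p(1)\ \xrightarrow{d}\ \mathcal N(0,V_{\rm eff}).
\]
Thus $\hat\beta$ attains the bound in Theorem \ref{thm:bound}.
\end{theorem}

Appendix \ref{app:main} gives the proof.

Theorem \ref{thm:main} contains Theorem 5.17 of ALMZ. To see this, we make explicit two conventions on which their statement and proof depend. First, the sieves approximate the regression function $\E[s_{\beta_0}|T,X]$ in mean square. This is part of their definition of a sieve in their Section 4, it is used in the proof of Lemma 5.1 of their supplement, and it is our Assumption \ref{as:approx}(ii). No rate is required.

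Second, the smoothness of $g$ in their Assumption 5.11(1) is uniform over the compact set $\mathcal T$, so that $m$ and $\nabla^2_\beta g$ are bounded on $\mathcal T\times B$. This is automatic when these derivatives are continuous in $(t,\beta)$. Their proof uses such uniformity in bounding $\sup_t|m(t;\beta_0)|$ and in applying the results of \citet{andrews} to the score.\footnote{Some uniformity in $t$ is needed for the statement to make sense. Let $T$ be uniform on $[0,1]$ and $\xi$ standard normal, with $T$, $\xi$ and $X$ independent. Take $L(v)=v^2$, $Y^*(t)=t^{-1/5}\xi$ and $g(t;\beta)=\arctan(\beta t^{-1/3})$, the last two being zero at $t=0$. The conditions of ALMZ hold if smoothness is read for each $t$ separately. However, $\psi=2\xi T^{-8/15}$ has infinite variance.}

With these conventions, their hypotheses imply ours as follows.
\begin{enumerate}
\item Their Assumptions 2.1, 5.2 and 5.7--5.9 give our Assumptions \ref{as:unconf}--\ref{as:ident}.
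\item Write $L'_\beta=L'(Y-g(T;\beta))$ and $F=\sup_\Theta|L'_\beta|$. Their Assumption 5.15(1) gives $\|F\|<\infty$, so we may take $W=CF$. Also
\[
\|s_\beta-s_{\beta'}\|\le C\|L'_\beta-L'_{\beta'}\|+C\|F\|\,|\beta-\beta'| ,
\]
which tends to zero as $\beta'\to\beta$ by their Assumption 5.15(2). Together with their Assumption 5.13, this gives our Assumption \ref{as:smooth}.
\item Their Assumptions 5.3, 5.4 and 5.16 give $a_N=O(K^{-\alpha})=o(N^{-1/2})$, the eigenvalue bounds, and $\zeta K^2/\sqrt N\to0$. Our Assumptions \ref{as:basis} and \ref{as:approx}(i) follow.\footnote{We believe that the journal version already uses the weaker rate $\zeta K/\sqrt N\to0$, and we claim no novelty for it.}
\end{enumerate}
We do not use their approximate first order condition (Assumption 5.12) or the differentiability of the outcome regression (Assumption 5.14). Nor do we need the H\"older exponent or the moment of order $2+\delta$ in their Assumption 5.15.

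\section{Conclusions}\label{sec:concl}

The efficiency of the estimator of ALMZ follows from two facts. Exact balance gives an error bound that is uniform over the unit ball of $L^2$, and convexity of the loss lets that bound be integrated over the parameter. The second step uses nothing about the weights beyond their positivity and the conclusions of Lemma \ref{lem:weights}. It therefore applies to any other positive weights for which those conclusions can be verified.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:convex}}\label{app:convex}

The subgradient inequality for $L$ and Taylor's formula for $g$ give
\[
\ell_{\beta^*}-\ell_\beta\ge L'(Y-g(T;\beta))\{g(T;\beta)-g(T;\beta^*)\}
\ge(\beta-\beta^*)^\top s_\beta-W|\beta-\beta^*|^2 .
\]
The left side has a nonpositive $\mu$-integral, which proves \eqref{eq:minty}. For the last claim, put $\beta=\beta^*+\kappa\theta$ in \eqref{eq:minty}, divide by $\kappa$ and let $\kappa\downarrow0$. This gives $\theta^\top\mu s_{\beta^*}\le0$ for every $\theta\in\R^p$. \qed

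\subsection{Proof of Theorem \ref{thm:bound}}\label{app:bound}

The laws of $T$, $X$ and $(T,X)$ under $P_\tau$ have densities $1+\tau\E[k|\,\cdot\,]$ relative to their laws under $P$. Hence $\beta_\tau$ minimizes $Q[q_\tau\ell_\beta]$, where
\[
q_\tau=\frac{(1+\tau k)(1+\tau\E[k|T])(1+\tau\E[k|X])}{1+\tau\E[k|T,X]}=1+\tau\A k+O(\tau^2)
\]
uniformly in $Z$. This criterion converges uniformly on $\Theta$ to the continuous function $Q\ell_\beta$, so $\beta_\tau\to\beta_0$. Lemma \ref{lem:convex} and Assumption \ref{as:smooth} now give
\[
0=Q[q_\tau s_{\beta_\tau}]=-H_0(\beta_\tau-\beta_0)+\tau P[\pi_0s_{\beta_0}\A k]+o(|\beta_\tau-\beta_0|+|\tau|).
\]
Since $\A$ is self-adjoint, $P[\pi_0s_{\beta_0}\A k]=P[\psi k]$. Since $H_0$ is nonsingular, $\beta_\tau-\beta_0=O(\tau)$ and the expansion follows. The coordinates of $S_{\rm eff}$ have mean zero and finite variance, so they lie in the closure of the scores. Thus $S_{\rm eff}$ is the efficient influence function. \qed

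\subsection{Proof of Lemma \ref{lem:weights}}\label{app:weights}

Replace $u$ by $P[uu^\top]^{-1/2}u$, and likewise $v$. This leaves $\hat\pi$, $a_N$ and $d_K$ unchanged, and multiplies $\zeta$ by at most a constant. Then $Q[ww^\top]=I$, $Q|w|^2=K\le\zeta^2$, and $|Pu|,|Pv|\le1$. With $\Delta_u=(P_N-P)u$ and $\Delta_v=(P_N-P)v$, we have
\begin{equation}\label{eq:product}
\bar w-Qw=\Delta_u\otimes Pv+Pu\otimes\Delta_v+\Delta_u\otimes\Delta_v,\qquad
\E|\Delta_u|^2\le\frac{K_1}N,\quad\E|\Delta_v|^2\le\frac{K_2}N .
\end{equation}
Since $\zeta K/\sqrt N\to0$, we can choose $\rho_N$ with $\rho_N\sqrt{N/K}\to\infty$ and $\sqrt N\zeta\rho_N^2\to0$. Then also $\zeta\rho_N\to0$.

\medskip\noindent\textbf{Step 1: Locating the weights.}
Let $\pi_K=\exp(-1-\lambda_K^\top w)$, so that $|\pi_K/\pi_0-1|\le Ca_N$. Define
\[
\Sigma=P_N[\pi_0ww^\top],\qquad
b=\bar w-P_N[\pi_Kw]=(\bar w-Qw)-(P_N-P)[\pi_0w]-P_N[(\pi_K-\pi_0)w].
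\]
Bounding variances by second moments and using \eqref{eq:product}, we find
\[
\E|\Sigma-I|^2\le\frac{P[\pi_0^2|w|^4]}N\le\frac{\eta_2\zeta^2K}N\to0,\qquad
\E|b|\le C\sqrt{K/N}+Ca_N\sqrt K=o(\rho_N).
\]
So $\Omega_N=\{|\Sigma-I|\le1/2,\ |b|<\rho_N/12\}$ has probability tending to one. We work on $\Omega_N$, with $N$ so large that $\zeta\rho_N\le1$ and $\pi_K\ge\pi_0/2$.

In terms of $\delta=\lambda_K-\lambda$, the criterion in \eqref{eq:dual} is, up to a constant,
\[
\Phi(\delta)=P_N\big[\pi_K(e^{\delta^\top w}-1-\delta^\top w)\big]-\delta^\top b .
\]
It is strictly convex because $\Sigma$ is nonsingular. As $e^x-1-x\ge x^2/3$ for $|x|\le1$, on the sphere $|\delta|=\rho_N$ we have
\[
\Phi(\delta)\ge\tfrac16\delta^\top\Sigma\delta-\rho_N|b|>0=\Phi(0).
\]
Therefore $\Phi$ has a unique minimizer $\hat\delta$, and $|\hat\delta|<\rho_N$.

Put $x=\hat\delta^\top w$, so that $|x|\le\zeta\rho_N$ and $P_Nx^2\le\hat\delta^\top\Sigma\hat\delta/\eta_1\le C\rho_N^2$. Since $\hat\pi=\pi_Ke^x$, we get $\sup|\hat\pi/\pi_0-1|\le C(a_N+\zeta\rho_N)$. The remainder $\chi:=\hat\pi-\pi_0(1+x)$ satisfies $|\chi|\le C(a_N+x^2)$. Thus
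\begin{equation}\label{eq:linear}
\hat\pi=\pi_0+\pi_0\hat\delta^\top w+\chi,\qquad(P_N\chi^2)^{1/2}\le C(a_N+\zeta\rho_N^2).
\end{equation}

\medskip\noindent\textbf{Step 2: The identity.}
Project $f$ on the sieve in $L^2(Q)$:
\[
f=c^\top w+r,\qquad c=Q[wf],\qquad P[\pi_0wr]=0,\qquad|c|^2+\|r\|^2=\|f\|^2 .
\]
The function $c^\top w$ is also the projection of $\E[f|T,X]$, so $\|\E[r|T,X]\|=d_K(f)$. Applying \eqref{eq:balance} to $c^\top w$ and \eqref{eq:linear} to $r$ gives
\[
\nu_N(f)=\sqrt Nc^\top(\bar w-Qw)+\G[\pi_0r]+\hat\delta^\top\G[\pi_0wr]+\sqrt NP_N[\chi r].
\]
Because $T$ and $X$ are independent under $Q$, we have $\E[\pi_0w|T]=u\otimes Pv$ and $\E[\pi_0w|X]=Pu\otimes v$. The two linear terms in \eqref{eq:product} therefore contribute $\G\A(\pi_0c^\top w)$, which equals $\G\A(\pi_0f)-\G\A(\pi_0r)$. Hence
\begin{equation}\label{eq:four}
\begin{split}
\nu_N(f)-\G\A(\pi_0f)={}&\G(I-\A)(\pi_0r)+\sqrt Nc^\top(\Delta_u\otimes\Delta_v)\\
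&+\hat\delta^\top\G[\pi_0wr]+\sqrt NP_N[\chi r].
\end{split}
\end{equation}

We bound the four terms by the Cauchy--Schwarz inequality, using $\E|\G h|\le(P|h|^2)^{1/2}$. For the first, note that $(I-\A)(\pi_0r)$ is a signed sum of three conditional expectations of $\pi_0\E[r|T,X]$. The bounds are
\begin{align*}
\E\big|\G(I-\A)(\pi_0r)\big|&\le C\,d_K(f),\\
\E\big|\sqrt Nc^\top(\Delta_u\otimes\Delta_v)\big|&\le\sqrt{K/N}\,\|f\|,\\
\E\big[\one_{\Omega_N}|\hat\delta^\top\G[\pi_0wr]|\big]&\le C\zeta\rho_N\|f\|,\\
\E\big[\one_{\Omega_N}|\sqrt NP_N[\chi r]|\big]&\le C\sqrt N(a_N+\zeta\rho_N^2)\|f\| .
\end{align*}
The last three coefficients tend to zero and do not depend on $f$, which proves \eqref{eq:key}. Finally, \eqref{eq:unif} follows because $\A$ is bounded and $d_K(f)\le\|f\|$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Translate the parameter so that $\beta_0=0$. By \eqref{eq:key}, Assumption \ref{as:approx}(ii) and the central limit theorem,
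\begin{equation}\label{eq:score}
\nu_N(s_0)=\G\psi+o_p(1)\ \xrightarrow{d}\ \mathcal N(0,P[\psi\psi^\top]).
\end{equation}
With $\hat z=\sqrt N\hat\beta$, it remains to show that $\xi:=\nu_N(s_0)-H_0\hat z$ is $o_p(1)$.

\medskip\noindent\textbf{Step 1: Consistency.}
We use the classical uniform law of large numbers \citep[Lemma 2.4]{nm}. It states that if $h_\beta(Z)$ is continuous in $\beta$ on a compact set and has an integrable envelope, then $Ph_\beta$ is continuous and $\sup_\beta|(P_N-P)h_\beta|=o_p(1)$. On $\Omega_N$, it gives
\[
\sup_\Theta\big|P_N[\hat\pi\ell_\beta]-Q\ell_\beta\big|
\le\gamma_N\eta_2P_N\sup_\Theta|\ell_\beta|+\sup_\Theta\big|(P_N-P)[\pi_0\ell_\beta]\big|=o_p(1).
\]
The continuous function $Q\ell_\beta$ has the unique minimizer $0$ on the compact set $\Theta$, so $\hat\beta=o_p(1)$.

\medskip\noindent\textbf{Step 2: The score error is small on average.}
Put $D_N(z)=|\nu_N(s_{z/\sqrt N}-s_0)|$ if $z/\sqrt N\in B$, and $D_N(z)=0$ otherwise. Define
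\[
J_N=\int_{\R^p}\frac{D_N(z)}{(1+|z|)^{p+1}}\,dz .
\]
By Tonelli's theorem and \eqref{eq:unif},
\[
\E[\one_{\Omega_N}J_N]\le C\int_{\sqrt NB}\frac{\|s_{z/\sqrt N}-s_0\|}{(1+|z|)^{p+1}}\,dz .
\]
By Assumption \ref{as:smooth}(2), the numerator is uniformly bounded and tends to zero for each $z$. Dominated convergence gives $J_N=o_p(1)$.

\medskip\noindent\textbf{Step 3: Averaging the subgradient inequality.}
Let $R=1+|\hat z|$, which is $o_p(\sqrt N)$ by Step 1, and fix $\kappa\in(0,1)$. For $|\theta|\le1$, put
\[
z_\theta=\hat z+\kappa R\theta,\qquad\beta_\theta=z_\theta/\sqrt N,\qquad\text{so that}\quad1+|z_\theta|\le2R .
\]
With probability tending to one, $\Omega_N$ occurs and all the points $\beta_\theta$ lie in $B$. Lemma \ref{lem:convex}, applied to the positive measure $\hat\pi\,dP_N$, then gives
\[
\theta^\top\sqrt NP_N[\hat\pi s_{\beta_\theta}]\le\kappa R\,W_N,\qquad W_N:=P_N[\hat\pi W]=O_p(1).
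\]
Since $S(\beta)=-H_0\beta+o(|\beta|)$, we also have, uniformly in $|\theta|\le1$,
\begin{align*}
\sqrt NP_N[\hat\pi s_{\beta_\theta}]&=\sqrt NS(\beta_\theta)+\nu_N(s_0)+\nu_N(s_{\beta_\theta}-s_0)\\
&=\xi-\kappa RH_0\theta+\nu_N(s_{\beta_\theta}-s_0)+o_p(R).
\end{align*}
Combining the two displays,
\[
\max(\theta^\top\xi,0)\le\kappa R(W_N+|H_0|)+D_N(z_\theta)+o_p(R).
\]
Now integrate over the unit ball $|\theta|\le1$. By rotation invariance, the left side integrates to $c_p|\xi|$, where $c_p>0$ depends only on $p$. A change of variables gives
\[
\int_{|\theta|\le1}D_N(z_\theta)\,d\theta=(\kappa R)^{-p}\int_{|z-\hat z|\le\kappa R}D_N(z)\,dz\le(\kappa R)^{-p}(2R)^{p+1}J_N .
\]
Therefore, with $C$ depending only on $p$,
\[
|\xi|/R\le C\kappa(W_N+|H_0|)+C\kappa^{-p}J_N+o_p(1).
\]
Here $J_N=o_p(1)$, the sequence $W_N=O_p(1)$ does not depend on $\kappa$, and $\kappa$ is arbitrary. Hence $\xi=o_p(R)$, that is,
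\[
H_0\hat z=\nu_N(s_0)+o_p(1+|\hat z|).
\]
Since $H_0$ is nonsingular and $\nu_N(s_0)=O_p(1)$, this forces $\hat z=O_p(1)$. Thus $\xi=o_p(1)$, and \eqref{eq:score} gives $\hat z=H_0^{-1}\G\psi+o_p(1)$. \qed

\end{document}
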